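# Classifier-Lasso under Heterogeneous Grouping Structures: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the convergence rates of the Classifier-Lasso in linear panels whose slopes vary within latent groups. The main theorem of Chrysikou and Kapetanios (2024) asserts the rate $T^{-1/2}+\lambda$ for the unit slopes and $T^{-1/2}$ for the group centres. As stated, it is false. The centres are inconsistent even in a Gaussian model, and the slope rate can fail when the heterogeneity has only a finite variance. We prove a corrected theorem. With $K$ groups and $\max(K,2)$ moments, the slope rate holds as claimed, and the centres are estimated at the sharp rate $T^{-1/2}+\sigma$, where $\sigma$ is the size of the heterogeneity. The proof takes about a page: it selects one unit from each group and applies the pigeonhole principle. It needs no compact parameter space, no uniform consistency and no restriction on the relative growth of $N$ and $T$.

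## 1 Introduction

Latent groups offer a compromise between pooling a panel and fitting each unit separately. The groups are commonly estimated by *k-means*, as in Bonhomme and Manresa (2015), or by the Classifier-Lasso (C-Lasso) of Su, Shi and Phillips (2016) (SSP), which shrinks each slope towards one of $K$ unknown centres. Su and Ju (2018) extend C-Lasso to interactive effects, and Su, Wang and Jin (2019) to time-varying coefficients. In these studies the members of a group share the same slope.

Less is known when they do not. The limit of *k-means* minimises a population criterion (Pollard, 1981) and need not consist of the group means. Nishi (2026) gives conditions under which *k-means* recovers baseline slopes when some units depart from them. Paul, Terre and Fety (2007) cluster scalar data by a product of squared distances, and observe that its minimiser is biased for Gaussian mixtures.

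Chrysikou and Kapetanios (2024) (CK) study C-Lasso when unit $i$ of group $k$ has slope $\beta_i^0=\alpha_k^0+\eta_i$, where $\eta_i$ has mean zero and finite variance. Their main result, Theorem 1, asserts that for a tuning parameter $\lambda=o(1)$,

$$\|\widehat\beta_i-\beta_i^0\|=O_P(T^{-1/2}+\lambda),\tag{1}$$

$$\max_k\|\widehat\alpha_k-\alpha_k^0\|=O_P(T^{-1/2}).\tag{2}$$

This statement cannot be proved in its printed generality. Claim (2) fails in CK's own simulation design, and no other estimator satisfies it throughout their model. Claim (1) fails with four groups and heavy tails. We prove instead that (1) holds under a moment condition and a mild separation condition, and that (2) holds once the size $\sigma$ of $\eta_i$ is added to the rate. Both of CK's rates follow when $\sigma=O(T^{-1/2})$, and this threshold is sharp.

The closest earlier argument is the proof of Theorem 2.1 of SSP, which covers $\eta_i=0$ (also in nonlinear models) and which CK follow. It first obtains a pointwise rate by telescoping the penalty, with a constant that requires the estimates to be bounded beforehand. It then proves a separate mean-square rate, transfers the average penalty from the fitted slopes to the true ones, and splits that average over the groups.

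We keep three ideas from SSP: comparing values of the objective, changing a product one factor at a time, and noting that a product of distances which is small at $K$ separated points must have a centre near each. The simplification comes from applying the last idea first, to just $K$ *fitted* slopes, and in a form that also bounds the centres. The transfer step and the preliminary bounds then disappear, and both rates follow from one elementary lemma.

Section 2 states the corrected theorem and the counterexamples, and Section 3 discusses their scope. All proofs are in the Appendix.

### Notation

We write $\|\cdot\|$ for the Euclidean norm, $|S|$ for the size of a set $S$, $\Lambda_{\min}$ for the smallest eigenvalue, and $x_+=\max(x,0)$. Limits are taken along any sequence with $N,T\to\infty$, and "w.p.a.1" means with probability approaching one. For a possibly random $a\ge0$, $O_P(a)$ means $a\cdot O_P(1)$. The constant $C$ may change between lines.

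## 2 Theoretical considerations

The model is

$$y_{it}^*=\mu_i+\beta_i^{0\prime}x_{it}^*+\varepsilon_{it}^*,\qquad \beta_i^0=\alpha_k^0+\eta_i\quad\text{for } i\in G_k,$$

for $i\le N$ and $t\le T$. The non-random sets $G_1,\dots,G_K$ partition the units. The integers $K,p$ and the distinct centres $\alpha_k^0\in\mathbb R^p$ are fixed. The law of $\eta_i$ may depend on $(N,T)$.

Let $y_i$ and the $T\times p$ matrix $X_i$ hold the time-demeaned data of unit $i$. For $\lambda>0$, the C-Lasso estimator $(\widehat\beta,\widehat\alpha)$ is any global minimiser, over all $\beta_i,\alpha_k\in\mathbb R^p$, of

$$\frac1{2NT}\sum_i\|y_i-X_i\beta_i\|^2+\frac\lambda N\sum_iP_\alpha(\beta_i),\qquad P_\alpha(b)=\prod_{k=1}^K\|b-\alpha_k\|.$$

Like CK, we take a minimiser as given. One exists whenever every $X_i$ has full column rank: the loss is then coercive, and projecting the centres onto the convex hull of the slopes does not raise the penalty.

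With $^+$ denoting the Moore–Penrose inverse, put

$$H_i=X_i'X_i/T,\qquad |v|_i^2=v'H_iv,\qquad \psi_i=(X_i'X_i)^+X_i'\varepsilon_i^*,\qquad\widetilde\beta_i=\beta_i^0+\psi_i.$$

Then $\widetilde\beta_i$ solves the normal equations of unit $i$. Up to an additive term free of $(\beta,\alpha)$, the objective is therefore

$$Q(\beta,\alpha)=\frac1N\sum_i\Big\{\tfrac12|\beta_i-\widetilde\beta_i|_i^2+\lambda P_\alpha(\beta_i)\Big\}.\tag{3}$$

**Assumption 1.** For some $m>0$, $\max_i\Pr(\Lambda_{\min}(H_i)<m)\to0$. Also, $\max_iE|\psi_i|_i^2=O(T^{-1})$.

**Remark 1.** By Lemma A.2, this follows from Assumption 2.1 of CK when the error variances are uniformly bounded given the regressors. CK state their variance condition unconditionally, but use it conditionally in their appendix. We do not require the eigenvalue bound to hold for all units at once.

**Assumption 2.** With $q=\max(K,2)$, the sequence $\sigma=\max_{i\le N}(E\|\eta_i\|^q)^{1/q}$ is bounded.

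**Assumption 3.** For some $c\in(0,1]$, w.p.a.1 there are sets $S_k\subseteq G_k$ with $|S_k|\ge cN$ such that $\|\beta_i^0-\beta_j^0\|\ge c$ whenever $i\in S_k$, $j\in S_l$ and $k\ne l$.

**Remark 2.** For $K\le2$, Assumption 2 asks only for bounded variances. For larger $K$ it is stronger than CK's condition, and Theorem 4 shows that some strengthening is unavoidable. Assumption 3 allows the groups to overlap heavily. By Lemma A.3 it is automatic in CK's leading case of i.i.d. $\eta_i$ and positive group shares.

The last assumption is used only for the centres.

**Assumption 4.**

1. $\max_iE|\eta_i|_i^2=O(\sigma^2)$.
2. Either $\liminf T\lambda^2>0$, or $N^{-1}\sum_i\|\psi_i\|^K=O_P(T^{-K/2})$.

**Remark 3.** Part 1 holds if $\eta_i$ is independent of $X_i$ and the regressors have bounded second moments. The first alternative in part 2 follows from Assumption 2.3 of CK, which their proof invokes. The second permits arbitrarily small $\lambda$.

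**Theorem 1.** *Let Assumptions 1–3 hold and $\lambda=o(1)$. Then, for each $i$,*

$$\|\widehat\beta_i-\beta_i^0\|=O_P(T^{-1/2}+\lambda).\tag{4}$$

*If Assumption 4 also holds then, after relabelling the estimated centres,*

$$\max_k\|\widehat\alpha_k-\alpha_k^0\|=O_P(T^{-1/2}+\sigma).\tag{5}$$

### 2.1 The grouping centres under heterogeneity

The counterexamples use the *Gaussian design*: $p=1$, and all $x_{it}^*$ and $\varepsilon_{it}^*$ are independent $N(0,1)$ variables, independent of the $\eta_i$. In each example the $\eta_i$ are i.i.d. with mean zero and finite variance, so the hypotheses of Theorem 1 of CK hold. So does our Assumption 1.

We first show that $\sigma$ cannot be removed from (5).

**Theorem 2.** *In the Gaussian design let $K=2$, $\alpha_1^0<\alpha_2^0$ and $|G_k|/N\to\tau_k>0$. Let $\eta_i=\sigma\xi_i$, where the $\xi_i$ are i.i.d. copies of a fixed variable $\xi$ with mean zero and variance one. Suppose that $\sigma>0$ is constant or tends to zero, and that $T^{-1/2}+\lambda=o(\sigma)$. Put $L=\lim(\alpha_2^0-\alpha_1^0)/\sigma\in(0,\infty]$. If*

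$$\tau_1\Pr(0\le\xi\le L)+\tau_2\Pr(-L\le\xi\le0)<\tfrac12,\tag{6}$$

*then there is $\kappa>0$ such that, w.p.a.1, $\max_k|\widehat\alpha_k-\alpha_k^0|>\kappa\sigma$ under both labellings.*

**Remark 4.** For normal $\xi$ and constant $\sigma$, the left side of (6) is $\frac12-\Phi(-L)$, where $\Phi$ is the standard normal distribution function. C-Lasso is thus inconsistent for every $\lambda=o(1)$ and every path of $(N,T)$. This includes the design of Section 4.1 of CK. There $\Phi(-L)<10^{-3}$, which may explain why their simulations do not reveal the bias.

Condition (6) also holds when $\tau_1>\frac12$ and $\xi$ is a centred exponential variable, since its left side is at most $\tau_1/e+\tau_2(1-1/e)$. Hence, if $\sigma\to0$ and $T^{-1/2}\le\lambda=o(\sigma)$, the error in this example has exact order $\sigma$.

**Remark 5.** The proof in CK omits the penalty at $(\beta^0,\alpha^0)$ in its mean-square step. It later concludes that $\widehat\alpha$ is near $\alpha^0$ from a comparison of their average penalties. Both steps rely on the penalty vanishing at the truth, as it does when $\eta_i=0$.

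Changing the estimator does not rescue (2). The obstacle is the known non-identifiability of symmetric location mixtures with equal weights; see Bordes, Mottelet and Vandekerkhove (2006) and Hunter, Wang and Hettmansperger (2007).

**Theorem 3.** *Take the Gaussian design with $K=2$, any path of $(N,T)$ and any estimator of the centres. There is a model with $|G_k|/N\to\frac12$, and with i.i.d. $\eta_i$ having a fixed smooth symmetric density and all moments, in which the estimator is inconsistent, even up to relabelling.*

This also contradicts the claims about the centres in Theorems 2 and 3 of CK.

### 2.2 The unit slopes under heavy tails

The moment condition in Theorem 1 cannot be reduced to a finite variance.

**Theorem 4.** *In the Gaussian design let $K=4$, $N=T$ and $T^{-1/2}\le\lambda=o(1)$. Let the $\eta_i$ be i.i.d. from a fixed atomless law that is bounded below and has mean zero, finite variance and infinite third moment. Then $\max_k|\widehat\alpha_k|\to\infty$ in probability, and (1) fails for at least one of the units $1,\dots,7$.*

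A centred Fréchet law with shape $5/2$ is an example.

## 3 Discussion

The rates of C-Lasso can be read from the minimum value of its objective and from one unit in each group. Under Assumptions 1–3, heterogeneity within groups leaves the rate for the unit slopes intact. It can, however, displace the centres by an amount proportional to its own size.

Some limits of the analysis should be noted. We do not claim that Assumptions 2–4 are the weakest possible. For $K=4$ we use four moments and show only that fewer than three do not suffice. For $K=3$ we leave open whether two moments are enough for (4). Like Theorem 1 of CK, our results concern global minimisers in the linear model, rather than the output of a particular algorithm.

## A Theoretical Appendix

Section A.1 proves the theorems, Section A.2 states three lemmas, and Section A.3 proves them. The proof of Theorem 1 uses only Lemma A.1. The other two lemmas verify its assumptions.

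### A.1 Proofs of main results

Let $V=Q(\widehat\beta,\widehat\alpha)=N^{-1}\sum_iv_i$, where $v_i\ge0$ is the $i$th summand of (3) at the minimiser. Call unit $i$ *regular* if $\Lambda_{\min}(H_i)\ge m$. By Assumption 1 and Markov's inequality, only $o_P(N)$ units are irregular.

#### Proof of Theorem 1

*Step 1: the minimum is small.* The true centres are fixed, so for every $k$ and $u$,

$$P_{\alpha^0}(\alpha_k^0+u)\le C(\|u\|+\|u\|^K).\tag{A.1}$$

Assumptions 1 and 2 then give

$$V\le Q(\beta^0,\alpha^0)=O_P(T^{-1}+\lambda\sigma).\tag{A.2}$$

*Step 2: one unit from each group.* Each of the three arrays $v_i$, $|\psi_i|_i^2$ and $\|\eta_i\|$ exceeds $4/c$ times its average at no more than $cN/4$ units. So w.p.a.1 every $S_k$ contains a regular unit $i_k$ at which none of them does. Put $b_k=\widehat\beta_{i_k}$ and $\omega=\max_kP_{\widehat\alpha}(b_k)$. Regularity and the triangle inequality through $\widetilde\beta_{i_k}$ give the first of the bounds

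$$\|b_k-\beta_{i_k}^0\|=O_P(\sqrt V+T^{-1/2}),\qquad\|\eta_{i_k}\|=O_P(\sigma),\qquad\omega\le\frac{4V}{c\lambda},\tag{A.3}$$

and the other two are immediate from the choice of $i_k$.

Since $V=o_P(1)$, the $b_k$ are $O_P(1)$ and, by Assumption 3, at least $c/2$ apart w.p.a.1. Apply Lemma A.1 with $r=c/4$ and $R=\max_k\|b_k\|$. After relabelling,

$$\max_k\|\widehat\alpha_k-b_k\|=O_P(V/\lambda),\qquad\prod_k(1+\|\widehat\alpha_k\|)=O_P(1+V/\lambda).\tag{A.4}$$

*Step 3: the slopes.* Fix $i$. It is regular w.p.a.1, so $\psi_i=O_P(T^{-1/2})$ and $\widetilde\beta_i=O_P(1)$. Put $h=\|\widehat\beta_i-\widetilde\beta_i\|$ and $d_k=\|\widetilde\beta_i-\widehat\alpha_k\|$, so that $\|\widehat\beta_i-\widehat\alpha_k\|\ge(d_k-h)_+$. Replacing $\widehat\beta_i$ by $\widetilde\beta_i$ cannot lower $Q$. Hence, when $i$ is regular,

$$\frac m2h^2\le\lambda\Big\{\prod_kd_k-\prod_k(d_k-h)_+\Big\}\le\lambda Kh\prod_k(1+d_k),$$

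where the second inequality follows by changing one factor at a time. Now $1+d_k\le(1+\|\widetilde\beta_i\|)(1+\|\widehat\alpha_k\|)$. By (A.4) and (A.2),

$$h=O_P(\lambda+V)=O_P(\lambda+T^{-1}).$$

Adding $\|\psi_i\|$ proves (4).

*Step 4: the centres.* Let $\delta=T^{-1/2}+\sigma$. By (A.3) and (A.4),

$$\max_k\|\widehat\alpha_k-\alpha_k^0\|=O_P(V/\lambda+\sqrt V+\delta).$$

Taking $\alpha=\alpha^0$ and setting every slope equal to its true centre makes the penalty vanish. Thus, by Assumptions 1 and 4.1,

$$V\le\frac1{2N}\sum_i|\eta_i+\psi_i|_i^2=O_P(\delta^2).$$

It remains to show that $V=O_P(\lambda\delta)$. If $\liminf T\lambda^2>0$, this follows from (A.2). Under the other alternative in Assumption 4.2, (A.1) and Jensen's inequality give

$$V\le Q(\widetilde\beta,\alpha^0)\le\frac{C\lambda}N\sum_i\big(\|\eta_i+\psi_i\|+\|\eta_i+\psi_i\|^K\big)=O_P(\lambda\delta).$$

This proves (5). ∎

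#### Proof of Theorem 2

We first show that at least half of the $\widehat\beta_i$ lie in the closed interval between the estimated centres. Let $a$ be the midpoint of that interval and $\rho$ its squared half-length. Then $P_{\widehat\alpha}(b)=|(b-a)^2-\rho|$. If more than half of the numbers $(\widehat\beta_i-a)^2$ exceeded $\rho$, a small increase in $\rho$ would lower $Q$, which is impossible.

Next, $|\widehat\beta_i-\beta_i^0|_i^2\le4v_i+2|\psi_i|_i^2$. Counting the irregular units separately, we obtain for any $s>0$

$$\frac1N\big|\{i:|\widehat\beta_i-\beta_i^0|>s\}\big|\le\frac{4V+O_P(T^{-1})}{ms^2}+o_P(1).\tag{A.5}$$

By (A.2), $V=o_P(\sigma^2)$. So for fixed $\kappa>0$, all but $o_P(N)$ units satisfy $|\widehat\beta_i-\beta_i^0|\le\kappa\sigma$.

Suppose that both estimated centres are within $\kappa\sigma$ of the true ones under some labelling. Then a fraction at least $\frac12-o_P(1)$ of the $\beta_i^0$ lie in $[\alpha_1^0-2\kappa\sigma,\ \alpha_2^0+2\kappa\sigma]$. By the law of large numbers, that fraction is at most

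$$\tau_1\Pr(-2\kappa\le\xi\le L+2\kappa)+\tau_2\Pr(-L-2\kappa\le\xi\le2\kappa)+o_P(1).$$

As $\kappa\downarrow0$, the non-random part decreases to the left side of (6). For small $\kappa$, the supposed event therefore has probability tending to zero. ∎

#### Proof of Theorem 3

Let $U_i$ be uniform on $\{-1,1\}$, $W_i$ uniform on $\{-2,2\}$ and $Z_i$ standard normal, all independent. Generate the data with $\beta_i^0=U_i+W_i+Z_i$.

Given the sequence $(U_i)$, this is a model with centres $\pm1$ and $\eta_i=W_i+Z_i$. Given $(W_i)$, it is a model with centres $\pm2$ and $\eta_i=U_i+Z_i$. In both cases the group shares tend to $\frac12$ almost surely.

Suppose the estimator were consistent in all these models. By dominated convergence, the larger estimated centre would then converge in probability, under the unconditional law, both to $1$ and to $2$. This is impossible. ∎

#### Proof of Theorem 4

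Evaluate $Q$ at $\alpha^0$, taking $\beta_i=\beta_i^0$ if $|\eta_i|\le B$ and $\beta_i$ equal to its true centre otherwise. Since $EH_i\le1$, (A.1) gives

$$EV\le C/T+C\lambda(B+B^4)+E\big[\eta_1^2\mathbf 1\{|\eta_1|>B\}\big].$$

As $B$ is arbitrary, $V=o_P(1)$. By (A.5), all but $o_P(N)$ units satisfy $|\widehat\beta_i-\beta_i^0|\le1$.

*The centres diverge.* We have $E\psi_i^4=O(T^{-2})$ and $N=T$, so $\max_i|\psi_i|\le1$ w.p.a.1. Fix any $M>0$ large enough that all $\alpha_k^0\ge-M$ and, w.p.a.1, all $\widetilde\beta_i\ge-M$.

Suppose that the latter event occurs and that $\max_k|\widehat\alpha_k|\le M$. Then every $\widehat\beta_i\ge-M$, since raising a smaller value to $-M$ would lower $Q$. Moreover, $\widehat\alpha_1$ minimises $a\mapsto\sum_iw_i|\widehat\beta_i-a|$, where $w_i=\prod_{k=2}^4|\widehat\beta_i-\widehat\alpha_k|$. The right derivative at $\widehat\alpha_1$ is non-negative, so

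$$\frac1N\sum_i(\widehat\beta_i-M)_+^3\le\frac1N\sum_{\widehat\beta_i>\widehat\alpha_1}w_i\le\frac1N\sum_{\widehat\beta_i\le\widehat\alpha_1}w_i\le(2M)^3.$$

For every fixed $B$, the left side is at least $E\min\{B,(\eta_1-2M-1)_+^3\}-o_P(1)$, by the law of large numbers. This expectation exceeds $(2M)^3$ when $B$ is large. Hence $\Pr(\max_k|\widehat\alpha_k|\le M)\to0$.

*The slope rate fails.* Suppose (1) holds for $i=1,\dots,7$. The true slopes of these units are almost surely distinct. So the seven fitted slopes, and the reciprocal of their smallest gap, are $O_P(1)$.

At least three of the seven are not roots of $f(b)=\prod_{k=1}^4(b-\widehat\alpha_k)$. At those three, the first-order condition and $\lambda\ge T^{-1/2}$ give

$$|f'(\widehat\beta_i)|=H_i|\widehat\beta_i-\widetilde\beta_i|/\lambda=O_P(1).$$

Now $f'(b)-4b^3=-3e_1b^2+2e_2b-e_3$, where the $e_j$ are the elementary symmetric functions of the $\widehat\alpha_k$. Lagrange interpolation at the three points shows that $e_1$ and $e_2$ are $O_P(1)$. Then $\sum_k\widehat\alpha_k^2=e_1^2-2e_2=O_P(1)$, which contradicts the divergence just proved. ∎

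### A.2 Auxiliary lemmas

**Lemma A.1.** *Let $b_1,\dots,b_K\in\mathbb R^p$ have norms at most $R$ and pairwise distances at least $2r$, where $0<r\le1$. For any $\alpha_1,\dots,\alpha_K\in\mathbb R^p$, put $\omega=\max_kP_\alpha(b_k)$ and $A=(2+R)/r$. After relabelling the $\alpha_k$,*

$$\max_k\|\alpha_k-b_k\|\le A^{K+1}\omega,\qquad\prod_k(1+\|\alpha_k\|)\le A^K(1+\omega).$$

**Lemma A.2.** *Suppose each $(x_{it}^*)_t$ is a martingale difference sequence with a fixed positive definite conditional covariance $\Sigma$, and that $\sup_{i,t}E\|x_{it}^*\|^{2+\nu}<\infty$ for some $\nu>0$. Suppose that, given $X_i$, the errors $(\varepsilon_{it}^*)_t$ are centred and uncorrelated, with variances bounded by a constant. Then Assumption 1 holds.*

**Lemma A.3.** *Suppose $|G_k|/N\to\tau_k>0$ for each $k$. Assumption 3 holds if $\sigma\to0$. It also holds if the $\eta_i$ are i.i.d. within each group, from fixed laws that are either all equal or all atomless.*

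### A.3 Proofs of auxiliary lemmas

#### Proof of Lemma A.1

The $K$ open balls of radius $r$ about the $b_k$ are disjoint.

Suppose every ball contains a centre. Then each contains exactly one, and we label the centre in the $k$th ball $\alpha_k$. The other centres are at least $r$ from $b_k$, so $r^{K-1}\|\alpha_k-b_k\|\le\omega$. Also $1+\|\alpha_k\|\le2+R\le A$. Both bounds follow.

Otherwise some ball, say the $j$th, contains no centre. Then for every $k$,

$$1+\|\alpha_k\|\le1+R+\|\alpha_k-b_j\|\le A\|\alpha_k-b_j\|.$$

Multiplying over $k$ gives $\prod_k(1+\|\alpha_k\|)\le A^K\omega$. Hence also $\|\alpha_k-b_k\|\le A(1+\|\alpha_k\|)\le A^{K+1}\omega$. ∎

#### Proof of Lemma A.2

We may take $\nu\le2$. For martingale differences $z_t$ and $1\le s\le2$, the inequality of von Bahr and Esseen (1965) states that $E|\sum_tz_t|^s\le2\sum_tE|z_t|^s$. Apply it with $s=1+\nu/2$ to the entries of $x_{it}^*x_{it}^{*\prime}-\Sigma$. The time average $\bar x_i^*$ satisfies $E\|\bar x_i^*\|^2=\operatorname{tr}\Sigma/T$. Therefore

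$$H_i=T^{-1}\sum_tx_{it}^*x_{it}^{*\prime}-\bar x_i^*\bar x_i^{*\prime}\to\Sigma$$

in $L^1$, uniformly in $i$, and $m=\Lambda_{\min}(\Sigma)/2$ will do.

Finally, $T|\psi_i|_i^2=\varepsilon_i^{*\prime}\Pi_i\varepsilon_i^*$, where $\Pi_i$ is the orthogonal projection onto the columns of $X_i$. Its expectation given $X_i$ is at most $C\operatorname{tr}\Pi_i\le Cp$. ∎

#### Proof of Lemma A.3

The case $K=1$ is trivial. Otherwise choose distinct points $z_1,\dots,z_K$ as follows. If $\sigma\to0$, let $z_k=\alpha_k^0$. In the i.i.d. case, take $z_k$ in the support of the slope distribution of group $k$. For equal laws, use $z_k=\alpha_k^0+u$ with $u$ in the common support of the $\eta_i$. For atomless laws the supports are infinite, so distinct choices exist.

Let $\Delta$ be the smallest distance between the $z_k$, and put $S_k=\{i\in G_k:\|\beta_i^0-z_k\|<\Delta/3\}$. Slopes from different sets are at least $\Delta/3$ apart. Each $|S_k|/N$ has a positive probability limit, by Markov's inequality when $\sigma\to0$ and by the law of large numbers otherwise. Any sufficiently small $c$ then satisfies Assumption 3. ∎
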